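# On the Limits of Separable Lyapunov Functions in DoS Resiliency Analysis of Linear Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merco, Ferrante and Pisu certify the resiliency of a linear networked loop to jamming and delays with a Lyapunov function made of three separate terms. They obtain linear matrix inequalities (LMIs) by taking these terms quadratic, with exponential timer weights. This letter determines, up to absolute constants, the most that a better choice of the terms can gain. Let $R\ge1$ be the ratio of the longest interval between successful samples to the largest delay. Arbitrary $C^1$ terms enlarge the trade-off region of the LMIs by a factor of at most $15R$, in every dimension and for the same $\mathcal L_2$ gain. A first-order loop gains at least $4R/3$. Relative to the best quadratic terms with arbitrary timer dependence, the largest possible improvement is of order $\sqrt R$ for one measured output, and of order $R$ when the number of outputs is unrestricted.

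## I. INTRODUCTION

A networked control system under Denial-of-Service (DoS) must tolerate both lost and late measurements. The emulation approach quantifies this tolerance by adding a Lyapunov function for plant and controller to a timer-dependent function of the network variables [2]–[4]. In [1], the latter is split further into a term for the network error and a term for the packet in transit. Assumption 1 of [1] allows the three terms to be arbitrary $C^1$ functions of quadratic growth. The trade-off curves are then computed from one particular quadratic choice.

How much is lost by that choice? Earlier work does not settle the matter. Quadratic storage functions suffice for a linear system with one quadratic supply rate [5]. Here, however, one storage function must serve all timer values at once. The gain and passivity multipliers of [6], [7], extended to delayed updates in [8], give other quadratic tests but do not bound what nonquadratic functions can do. For switched linear systems, quadratic functions lose up to the square root of the state dimension [9], [10], and storage functions are treated in [11]. Those bounds concern growth rates and gains under arbitrary or constrained switching. We know of no corresponding bounds for the separable functions of the emulation approach.

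This letter provides such bounds. Let $T_s$ be the sampling period, $\Delta$ the number of successive dropouts, $T_{mad}>0$ the delay bound, and $R=(\Delta+1)T_s/T_{mad}$. The table gives the largest factor, over all loops, by which Assumption 1 of [1] enlarges the certified region along a ray of fixed $R$.

| Compared with | Outputs | Largest factor | Upper bound | Example |
|---|---|---|---|---|
| LMIs of [1] | one, or unrestricted | $\Theta(R)$ | Theorem 1 | Section V |
| all quadratic terms | one | $\Theta(\sqrt R)$ | Theorem 2 | Theorem 3(i) |
| all quadratic terms | unrestricted | $\Theta(R)$ | Theorem 1 | Theorem 3(ii) |

For $T_{mad}=T_s$ one has $R=\Delta+1$. No constant depends on the order of the loop, and the second row is attained with three states. Thus nonquadratic functions can be arbitrarily better than quadratic ones for third-order linear loops with a scalar measurement.

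The upper bounds use the standard reading of a dual LMI solution as a covariance [12]. Duality has been used before to exclude quadratic-type Lyapunov functions [13]. We realize the covariance on a sphere, which excludes all $C^1$ functions. The nonquadratic examples use the perturbed Lyapunov function technique of averaging theory [14].

Section II states the problem. Section III proves the upper bounds. Sections IV and V construct the matching examples, and Section VI concludes.

***Notation.*** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_4$ for the $\ell_4$ norm, $|s|_X^2=s^\top Xs$, $\operatorname{He}M=M+M^\top$ and $t_+=\max\{t,0\}$. Expectation is denoted by $\mathbb E$.

## II. PROBLEM STATEMENT

### A. Description

We use the hybrid model of [1]. Let $x$ be the joint state of plant and controller, and let $y=Cx\in\mathbb R^n$ be the measurement. The held value is $y+\eta$, and the last successfully sampled value is $y+\sigma$. With disturbance $\omega$, the flow is

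$$\dot x=f:=Ax+B\eta+B_\omega\omega,\qquad \dot\eta=\dot\sigma=v:=-Cf,\qquad\dot\tau=1. \tag{1}$$

Put $h=(\Delta+1)T_s$ and $d=T_{mad}$, so that $0<d\le h$. The timer lies in $[0,h]$ in mode $l=0$, and in $[0,d]$ in mode $l=1$, when a packet is in transit. The jumps of $(\eta,\sigma,\tau,l)$ are

$$\text{sampling: }(\eta,\sigma,\tau,0)\mapsto(\eta,0,0,1),\qquad \text{update: }(\eta,\sigma,\tau,1)\mapsto(\sigma,\sigma,\tau,0).$$

Fix $\gamma>0$, and write $z=(x,\eta,\omega)$ and $J(z)=|C_ox|^2-\gamma^2|\omega|^2$. Internal stability alone corresponds to $B_\omega=0$ and $C_o=0$.

**Definition 1.** A *certificate at $(h,d)$* is a sum $V=V_1(x)+V_2(\eta,\tau,l)+V_3(\sigma,\tau,l)$ of $C^1$ functions such that, for all values of the arguments:

- (C1) each term lies between two positive constant multiples of the squared norm of its first argument;
- (C2) $V_2(\eta,0,1)\le V_2(\eta,h,0)$;
- (C3) $V_2(\sigma,\tau,0)+V_3(\sigma,\tau,0)\le V_3(\sigma,\tau,1)$ for $\tau\in[0,d]$;
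- (C4) $\dot V+J\le-\lambda V$ for some constant $\lambda>0$, where $\dot V$ is the derivative along (1).

It is *quadratic* if each term is a quadratic form in its first argument, with any dependence on $(\tau,l)$.

**Lemma 1.** *If a certificate at $(h,d)$ exists, then $A$ is Hurwitz, $V_2$ is nonincreasing in $\tau$, and*

$$V_2(s,\tau,1)\le V_2(s,h,0)\le V_2(s,d,0)\le V_3(s,d,1). \tag{2}$$

*The certificate remains valid at every $(h',d')$ with $d'\le h'\le h$ and $d'\le d$.*

*Proof.* By (C1), all first derivatives of $V_2$ and $V_3$ vanish where their first argument does. Taking $\eta=\sigma=0$ and $\omega=0$ in (C4) shows that $A$ is Hurwitz. Taking $x=-A^{-1}B\eta$, $\sigma=0$ and $\omega=0$ gives $f=0$, hence $\partial_\tau V_2\le0$. The rest follows from (C2) and (C3). ∎

By this monotonicity, (C2) also holds at every earlier sampling instant. Definition 1 is therefore equivalent to [1, Assumption 1].

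### B. Problem Statement

The conditions of [1, Theorem 2] use positive definite matrices, a scalar $\delta>0$, and

$$V_1=|x|_{P_1}^2,\qquad V_2=e^{-\delta\tau}|\eta|^2_{P_{2,l}},\qquad V_3=e^{-\delta\tau}|\sigma|^2_{P_{3,l}}. \tag{3}$$

They require

$$P_{2,1}\le e^{-\delta h}P_{2,0},\qquad P_{2,0}+P_{3,0}\le P_{3,1}, \tag{4}$$

and negative definiteness of the form $\dot V+J$ at $(\tau,l)=(0,1),(d,1),(d,0),(h,0)$. We call these *the LMIs of* [1], with $\delta$ free.

For $R\ge1$, let $h_{\rm lmi}(R)$ be the supremum of the $h$ for which they are feasible at $(h,h/R)$, with $\sup\emptyset=0$. Define $h_{\rm quad}(R)$ and $h_{\rm sep}(R)$ likewise for quadratic and for arbitrary certificates.

**Problem 1.** Determine how large $h_{\rm sep}(R)/h_{\rm lmi}(R)$ and $h_{\rm sep}(R)/h_{\rm quad}(R)$ can be. △

## III. MAIN RESULTS

### A. An Auxiliary LMI and Its Dual

For $\mu,\nu>0$, let $\mathcal L(\mu,\nu)$ be the problem of finding a symmetric $P$ and $X,Y\ge0$ with

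$$2x^\top Pf+J+\mu^2|v|_X^2-|\eta|_X^2+2\eta^\top Yv+\nu|v|_Y^2<0\qquad\forall z\ne0. \tag{5}$$

Let $\mathcal L(\mu)$ be the same problem with $Y=0$. These are gain and passivity multipliers of the kind used in [6]–[8].

**Lemma 2.** *Let $A$ be Hurwitz and $d\le h\le\mu/6$.*

*(i) If $\mathcal L(\mu)$ is feasible, there is a certificate at $(h,d)$ of the form (3) that satisfies the LMIs of [1].*

*(ii) If $\mathcal L(\mu,\nu)$ is feasible and $d<\nu$, there is a quadratic certificate at $(h,d)$.*

*Proof.* By strictness we may take $X>0$. Setting $\eta=0$ and $\omega=0$ gives $\operatorname{He}(PA)<0$, so $P>0$. Choose $P_1=P$, $\delta=1/h$ and

$$(P_{2,1},P_{2,0},P_{3,0},P_{3,1})=2eh\,(1,\ e,\ 3-e,\ 3)X.$$

Then (4) holds. Completing squares gives

$$\tfrac{d}{dt}\big(e^{-\delta\tau}|\eta|_X^2\big)\le e^{-\delta\tau}\big(2h|v|_X^2-\tfrac1{2h}|\eta|_X^2\big),\qquad \tfrac d{dt}\big(e^{-\delta\tau}|\sigma|_X^2\big)\le h|v|_X^2.$$

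Hence $\dot V_2+\dot V_3\le12eh^2|v|_X^2-|\eta|_X^2$ in both modes, and $12eh^2\le\mu^2$.

For (ii), also add $|\eta|_Y^2$ to $V_2$ in both modes, and add $\nu|\sigma|_Y^2/(\nu-d+\tau)$ to $V_3$ in mode 1. Conditions (C2) and (C3) persist. Since

$$\frac d{dt}\frac{|\sigma|_Y^2}{\tau_0+\tau}\le|v|_Y^2\qquad(\tau_0>0), \tag{6}$$

the added terms have derivative at most $2\eta^\top Yv+\nu|v|_Y^2$.

In both cases (5) gives $\dot V+J<0$ for $z\ne0$. For $z=0$ and $\sigma\ne0$ we have $\dot V+J=\partial_\tau V_3<0$. Compactness yields (C4). ∎

From now on, $g$ is uniformly distributed on a centered Euclidean sphere, with $\mathbb E[gg^\top]=I$.

**Lemma 3.** *The law of $Mg$ depends only on $MM^\top$. If $\operatorname{He}(LM^\top)=0$, then $\mathbb E[\nabla F(Mg)^\top Lg]=0$ for every $C^1$ function $F$.*

*Proof.* Matrices of equal size with the same $MM^\top$ differ by a right orthogonal factor. For $F\in C^2$, the divergence theorem turns the expectation into a multiple of the integral of $\operatorname{tr}(\nabla^2F\,ML^\top)=0$ over the ball. The general case follows by $C^1$ approximation on compact sets. ∎

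Given a certificate, put $S(z)=-\nabla V_1(x)^\top f-J(z)$. Then (C4) reads

$$\dot V_2+\dot V_3\le S(z)-\lambda V. \tag{7}$$

**Lemma 4.** *Suppose that a certificate exists and that $\mathcal L(\mu)$, or $\mathcal L(\mu,\nu)$, is infeasible. Then there is a random vector $z^0$, linear in the first block of $g=(g_1,g_2)$, whose moments*

$$\Sigma=\mathbb E[\eta\eta^\top],\qquad\Gamma=\mathbb E[vv^\top],\qquad K=\operatorname{He}\mathbb E[v\eta^\top]$$

*satisfy $\Sigma\le\mu^2\Gamma$, and in the second case also $K+\nu\Gamma\ge0$. For any $n\times n$ matrix $\Xi\ge0$, put*

$$z^\Xi=z^0+(-A^{-1}Bc,\ c,\ 0),\qquad c=\Xi^{1/2}g_2.$$

*This vector has the same $v$ and $K$, and has $\mathbb E[\eta\eta^\top]=\Sigma+\Xi$. Moreover,*

$$\mathbb E[|x|^2+|\eta|^2]>0,\qquad\mathbb E\,S(sz^\Xi)\le0\quad\forall s\in\mathbb R. \tag{8}$$

*Proof.* The matrices of the forms (5) make up a convex set that misses the open cone of negative definite matrices. By separation, some nonzero $Z\ge0$ has nonnegative inner product with all of them. Put $z^0=Z^{1/2}g_1$. Varying $P,X,Y$ gives the stated moment inequalities, together with $\operatorname{He}\mathbb E[fx^\top]=0$ and $\mathbb EJ\ge0$. The last inequality and $Z\neq0$ show that $(x,\eta)$ is not almost surely zero.

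The shift leaves $f$ unchanged and is uncorrelated with $z^0$. It therefore preserves $\mathbb E[fx^\top]$ and $K$, and decreases neither $\mathbb EJ$ nor $\mathbb E[|x|^2+|\eta|^2]$. By Lemma 3, the term of $S$ containing $V_1$ has mean zero. ∎

### B. Any Number of Outputs

**Theorem 1.** *If a certificate at $(h,d)$ exists, then $\mathcal L(2d/5)$ is feasible. Consequently the LMIs of [1] hold, with the same $\gamma$, at every $(h',d')$ with $d'\le h'\le d/15$, and*

$$h_{\rm sep}(R)\le15R\,\min\{h_{\rm lmi}(R),h_{\rm quad}(R)\}.$$

*Proof.* Let $\mu=2d/5$ and suppose that $\mathcal L(\mu)$ is infeasible. In Lemma 4 we have $K\ge-\mu\Gamma-\Sigma/\mu\ge-2\mu\Gamma$. Thus, for $\tau\in[0,d]$,

$$\Xi(\tau):=d^2\Gamma+\tau K-\Sigma\ \ge\ (d^2-2\mu d-\mu^2)\Gamma=\tfrac{d^2}{25}\Gamma.$$

Since $\Sigma\le\mu^2\Gamma$, the matrix $\Xi(\tau)$ vanishes on $\ker\Gamma$. It is positive definite on the range of $\Gamma$, so its square root is smooth in $\tau$.

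Let $\eta_\tau$ be the error component of $z^{\Xi(\tau)}$. Its covariance is $d^2\Gamma+\tau K$. Differentiating in $\tau$ gives $\operatorname{He}\mathbb E[(v-\partial_\tau\eta_\tau)\eta_\tau^\top]=0$. By Lemma 3,

$$\mathbb E[\nabla_\eta V_2(\eta_\tau,\tau,1)^\top v]=\mathbb E[\nabla_\eta V_2(\eta_\tau,\tau,1)^\top\partial_\tau\eta_\tau].$$

Now evaluate (7) at $z^{\Xi(\tau)}$, with $\sigma=\tau v$ and $l=1$. Taking expectations and using (8),

$$\frac d{d\tau}\,\mathbb E\big[V_2(\eta_\tau,\tau,1)+V_3(\tau v,\tau,1)\big]<0.$$

Integration over $[0,d]$ yields $\mathbb EV_3(d\,v,d,1)<\mathbb EV_2(\eta_0,0,1)$. But $\eta_0$ and $d\,v$ both have covariance $d^2\Gamma$, so they have the same law. This contradicts (2).

The remaining claims follow from Lemma 2(i). For the last one, take $h'=d/15$ and $d'=h'/R$. ∎

### C. One Output

**Theorem 2.** *Let $n=1$. If a certificate at $(h,d)$ exists and $d\le\mu\le h/14$, then $\mathcal L(\mu,d^2/(32\mu))$ is feasible. Consequently, for all $R\ge1$,*

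$$h_{\rm sep}(R)\le57\sqrt R\;h_{\rm quad}(R).$$

*Proof.* Put $\nu=d^2/(32\mu)$, suppose that $\mathcal L(\mu,\nu)$ is infeasible, and apply Lemma 4. If $\Gamma=0$, then $\eta=v=0$ for $z^0$, and (7) with $\sigma=0$ contradicts (8). So $\Gamma>0$.

Fix $z=z^\Xi$ with $\mathbb E\eta^2=2\mu^2\Gamma$. Define $a=\mathbb E[v\eta]/\mathbb E\eta^2$ and $\rho=(1/(2\mu^2)-a^2)^{1/2}$. From $K\ge-\nu\Gamma$ and $|\mathbb E[v\eta]|\le\sqrt{\Gamma\Sigma}\le\mu\Gamma$ we obtain

$$a\ge-\frac\nu{4\mu^2},\qquad\rho\ge\frac1{2\mu}. \tag{9}$$

The pair $(\eta,(v-a\eta)/\rho)$ is uncorrelated with equal variances, so its law is rotation invariant by Lemma 3. Therefore

$$\frac{\mathbb E[\eta^2\varphi(v/\eta)]}{\mathbb E\eta^2}=\langle\varphi\rangle:=\frac2\pi\int_0^\pi\varphi(a+\rho\cot\theta)\sin^2\theta\,d\theta.$$

*Step 1: averaging over scales.* Let

$$W_L(\eta,\tau,l)=\frac1{2\ln L}\int_{1\le|s|\le L}V_2(s\eta,\tau,l)\frac{ds}{|s|^3}.$$

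A change of variable and an integration by parts, together with (C1), give

$$W_L(\eta,\cdot)=\eta^2W_L(1,\cdot)+O\Big(\frac{\eta^2|\ln|\eta||}{\ln L}\Big),\qquad\eta\,\partial_\eta W_L=2W_L+O\Big(\frac{\eta^2}{\ln L}\Big),$$

uniformly in $(\tau,l)$. By Lemma 1 and Helly's selection theorem, $W_L(1,\tau,l)$ converges pointwise along some sequence $L\to\infty$. The limits $p_l(\tau)$ are positive and nonincreasing. Write $p=p_0$, and let $p_*$ be the mean of $p_1$ on $[0,d]$. By (2), $p_*\le p(h)$.

Freeze $z$. Averaging (7) over $\tau\in I=[t_1,t_2]\subset[0,h]$, with $l=0$ and $\sigma=0$, gives

$$\frac1{|I|}\Big[v\int_I\partial_\eta V_2(\eta,\tau,0)\,d\tau+V_2(\eta,t_2,0)-V_2(\eta,t_1,0)\Big]\le S(z).$$

Averaging over $[0,d]$ with $l=1$ and $\sigma=\tau v$, and using (2), gives

$$\frac1d\Big[v\int_0^d\partial_\eta V_2(\eta,\tau,1)\,d\tau+V_2(d\,v,d,0)-V_2(\eta,d,0)\Big]\le S(z).$$

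Apply these inequalities at $sz$ and integrate in $s$ as in the definition of $W_L$. Their common right side has nonpositive expectation by (8). Their left sides converge boundedly to $\eta^2\ell_I(v/\eta)$ and $\eta^2\ell_*(v/\eta)$, where

$$\ell_I(r)=\frac{2r\int_Ip+p(t_2)-p(t_1)}{|I|},\qquad\ell_*(r)=2p_*r+p(d)\Big(d\,r^2-\frac1d\Big).$$

So the maximum of finitely many of these functions has $\langle\cdot\rangle\le0$. Let $\Phi$ be the supremum of $\ell_*$ and of all $\ell_I$ with rational endpoints. Monotone convergence gives $\langle\Phi\rangle\le0$. At every $\tau\in(0,h)$ where $p$ is differentiable,

$$\Phi(r)\ge\ell_\tau(r):=2p(\tau)r+p'(\tau)\qquad\forall r.$$

*Step 2: a timer value with a small margin.* Put $\tau(\theta)=d+2\theta/\rho$. By (9), $\tau(\pi)\le(1+4\pi)\mu<h$. Integrating by parts against the monotone function $p(\tau(\theta))$ gives

$$\int_0^\pi2\rho\,p(\tau(\theta))\sin\theta\cos\theta\,d\theta\ \ge\ 2\int_0^\pi|p'(\tau(\theta))|\sin^2\theta\,d\theta.$$

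Using $\Phi\ge\ell_{\tau(\theta)}$ for almost every $\theta$, we conclude that

$$0\ge\int_0^\pi\big(2a\,p(\tau(\theta))+|p'(\tau(\theta))|\big)\sin^2\theta\,d\theta.$$

Hence some $\tau_0\in(d,h)$ satisfies $|p'(\tau_0)|\le-2ap(\tau_0)$. In particular $a\le0$, and

$$\langle\ell_{\tau_0}\rangle=2ap(\tau_0)+p'(\tau_0)\ge4a\,p(d)\ge-\nu p(d)/\mu^2. \tag{10}$$

*Step 3: the delay exceeds this margin.* For $r<0$, the inequalities $p_*\le p(\tau_0)$ and $p'(\tau_0)\le0$ give $\ell_*(r)-\ell_{\tau_0}(r)\ge p(d)(d\,r^2-1/d)$. Put $t=2\mu/d\ge2$ and substitute $s=-\cot\theta$. By $a\le0$ and (9),

$$\big\langle(\ell_*-\ell_{\tau_0})_+\big\rangle\ge\frac{2p(d)}{\pi d}\int_t^\infty\frac{s^2/t^2-1}{(1+s^2)^2}\,ds\ge\frac{64\,p(d)}{75\pi\,d\,t^3}>\frac{p(d)}{4d\,t^3}=\frac{\nu p(d)}{\mu^2}.$$

Here we used $1+s^2\le\frac54s^2$. Adding (10) gives $\langle\Phi\rangle>0$, a contradiction.

For the last claim, let $d=h/R$. If $R\ge14$, take $\mu=h/\sqrt{14R}$. Lemma 2(ii) then gives a quadratic certificate at $(h,d)/(23\sqrt R)$. If $R<14$, use Theorem 1 and $15R\le57\sqrt R$. ∎

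## IV. CONSTRUCTION OF NONQUADRATIC LYAPUNOV FUNCTIONS

In the loops below, the error generates sustained oscillations in $x$. A packet in transit is costly only while $\eta$ is close to zero and moving fast. A nonquadratic $V_1$ can spread this cost over a whole oscillation, whereas a quadratic one sees only second moments.

### A. A Family of Loops

Let $n$ be a power of two, and let $H$ be an orthogonal matrix with entries $\pm n^{-1/2}$. For $n=1$ take $H=1$. Fix $0<\nu\le1/5$ and $\kappa,\Lambda>0$. For $x=(c,p,q)\in\mathbb R^{3n}$ define

$$u=p+Hq,\qquad w=p-Hq-\nu u,\qquad\zeta=\frac{\eta-c-u}\kappa,\qquad Nx=c+u-\kappa w.$$

Let $\Omega$ be the skew-symmetric generator that fixes $c$ and rotates the planes $(p_k,q_k)$ at rationally independent frequencies. The loop has $B_\omega=0$, $C_o=0$ and

$$\dot x=\Lambda\Omega x+N^\top\zeta,\qquad v=w-\zeta. \tag{11}$$

This is of the form (1). Indeed, $\dot c=\zeta$ and $\Omega$ is invertible on the $(p,q)$ coordinates. So $p$, $q$ and $\zeta$ are linear functions of $\dot x$, and $v=-C\dot x$ for some $C$. If $\dot x=Ax+B\eta$, then (11) is the plant $(A-BC,B,C)$ with the held measurement as its input.

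**Lemma 5.** *If $h\ge5$ and $d\ge12\nu$, the loop (11) has no certificate at $(h,d)$ in which $V_1$ is a quadratic form.*

*Proof.* By Lemma 1 we may take $h=5$ and $d=12\nu$, so that $2d\le h$. On the subspace $c=\zeta=0$, the map $(p,q)\mapsto(\eta,v)=(u,w)$ is bijective. There, $S=-\Lambda\nabla V_1(x)^\top\Omega x$ is a quadratic form $Q(\eta,v)$. With coordinate vectors $\mathbf e_i$, write

$$\sum_iQ(s\mathbf e_i,t\mathbf e_i)=k_0s^2+2k_1st+k_2t^2.$$

The centered Gaussian law of $(p,q)$ with covariance $I/2$ is invariant under the rotations, so $\mathbb EQ=0$. Under this law, $\mathbb E[uu^\top]=I$, $\mathbb E[wu^\top]=-\nu I$ and $\mathbb E[ww^\top]=(1+\nu^2)I$. Thus

$$k_0+(1+\nu^2)k_2=2\nu k_1. \tag{12}$$

Inequality (7) holds pointwise, so we may prescribe any velocity $v$ and choose $x$ accordingly. Hence $\int Q>0$ along every nonzero path of the network variables that starts at $\eta=\sigma=0$, satisfies $\dot\eta=\dot\sigma=v$, and jumps as in (C2) and (C3). We run the following scalar paths along each $\mathbf e_i$ and sum over $i$.

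First take $\eta=\sin\alpha\tau$ on $[0,\pi/\alpha]$ in mode 0, for any $\alpha\ge1/\sqrt2$. This gives $k_0+\alpha^2k_2>0$. Therefore $k_2\ge0$ and $k_0>-k_2/2$.

Next start at $\tau=h-d$ in mode 0 and use three pieces of duration $d$:

1. Apply $v=1$, reaching $\eta=d$, and sample.
2. Apply $v=-1$, reaching $\eta=0$ and $\sigma=-d$, and update.
3. Apply $v=1$, which brings $\eta$ from $-d$ to $0$.

This gives $k_0d^3-k_1d^2+3k_2d>0$. By (12),

$$k_0+k_2\le2\nu k_1<24\nu^2k_0+k_2/2.$$

Since $0<1-24\nu^2<1$ and $k_2\ge0$, we get $k_0<-k_2/2$, a contradiction. ∎

**Remark 1.** The proof does not use the separation of $\eta$ from $\sigma$. While $V_1$ stays quadratic, a joint function of these two variables, as in [3], does not help.

### B. The Certificate

Let $a_k=|(p_k,q_k)|$ and $r=|a|$. Then $|u|\le\sqrt2\,r$ and $|w|\le3r/2$. A bar denotes the average over independent uniform phases in the planes $(p_k,q_k)$, with $c$ and $a$ fixed. Put

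$$\Psi(s)=\|s\|_4^2,\qquad D(s)=\Psi(s)-\Psi(c)-\nabla\Psi(c)^\top(s-c)\ge0,$$

$$\chi(x)=\Big(|w|^2-\frac{|c+u|^2}{2\kappa^2}\Big)_+,\qquad\psi(x)=80\|Hq\|_4^2-\tfrac14D(c+u)-\nabla\Psi(c)^\top w.$$

**Lemma 6.** *Let $0<d\le\kappa/20$, and let either $\varepsilon=0$ or $(\varepsilon,\kappa)=(1/400,1/6)$. Suppose that*

$$10d\,\bar\chi+\varepsilon\bar\psi\le\nu r^2\qquad\forall x. \tag{13}$$

*Then, for each $h\ge d$ and all sufficiently large $\Lambda$, the loop (11) has a certificate at $(h,d)$.*

*Proof. Step 1: the network terms.* Let $U=|\eta|^2-\varepsilon\Psi(\eta)$ and $0<\beta\le1/(4h)$. Define

$$V_2(\eta,\tau,0)=U+\beta(2h-\tau)|\eta|^2,\qquad V_3(\sigma,\tau,0)=\frac{\beta h^2|\sigma|^2}{h+\tau},$$

$$V_2(\eta,\tau,1)=U+\Big(\beta h-\frac\tau{2d}\Big)|\eta|^2,\qquad V_3(\sigma,\tau,1)=\frac{4d|\sigma|^2}{d+\tau}.$$

These satisfy (C1)–(C3), because $\Psi\le|\cdot|^2$. By (6) and Young's inequality,

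$$\dot V_2+\dot V_3-\dot U\le\begin{cases}\beta\big(9h^2|v|^2-\frac12|\eta|^2\big),&l=0,\\[2pt] 5d|v|^2-\frac1{4d}|\eta|^2,&l=1.\end{cases}$$

We have $\frac1{4d}\ge\frac\beta2+\frac{10d}{\kappa^2}$, $|v|^2\le2|w|^2+2|\zeta|^2$ and $|\eta|^2\ge\frac12|c+u|^2-\kappa^2|\zeta|^2$. So the bound for $l=1$ is at most $10d\chi+20d|\zeta|^2-\frac\beta2|\eta|^2$. In both modes, therefore,

$$\dot V_2+\dot V_3\le\dot U+10d\chi+\kappa|\zeta|^2+\beta\big(9h^2|v|^2-\tfrac12|\eta|^2\big). \tag{14}$$

*Step 2: a provisional $V_1$.* Let $V_1^0=|x|^2-\varepsilon\Psi(c)$. From (11),

$$\tfrac d{dt}\big(|x|^2+|\eta|^2\big)=2(c+u)^\top w-2\kappa|\zeta|^2. \tag{15}$$

When $\varepsilon\neq0$ we must also treat the terms in $\Psi$. Away from the origin, the second derivative of $\Psi$ in a direction $b$ is at most $6\|b\|_4^2$, by Hölder's inequality. Hence

$$0\le D(s+tb)\le D(s)+t\nabla D(s)^\top b+3t^2\|b\|_4^2\qquad\forall t\in\mathbb R.$$

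It follows that $|\nabla D(s)^\top b|\le\sqrt{12D(s)}\,\|b\|_4$, and so

$$|\nabla D(s)^\top b|\le\tfrac3{10}D(s)+10\|b\|_4^2,\qquad D(s+b)\le2D(s)+6\|b\|_4^2.$$

Write $v=(1-\nu)(\eta-c)-b$ with $b=2Hq+(1+(1-\nu)\kappa)\zeta$. For $\kappa=1/6$ we have $\|b\|_4^2\le8\|Hq\|_4^2+3|\zeta|^2$. Convexity gives $\nabla D(\eta)^\top(\eta-c)\ge D(\eta)$. Since $\dot c+v=w$,

$$\begin{aligned}-\tfrac d{dt}\big(\Psi(c)+\Psi(\eta)\big)&=-\nabla\Psi(c)^\top w-\nabla D(\eta)^\top v\\&\le-\nabla\Psi(c)^\top w-\tfrac12D(\eta)+80\|Hq\|_4^2+30|\zeta|^2\\&\le\psi+31|\zeta|^2.\end{aligned} \tag{16}$$

Put $\phi=2(c+u)^\top w+10d\chi+\varepsilon\psi$. As $31\varepsilon\le\kappa/2$, (14)–(16) give

$$\dot V_1^0+\dot V_2+\dot V_3\le\phi-\tfrac\kappa2|\zeta|^2+\beta\big(9h^2|v|^2-\tfrac12|\eta|^2\big).$$

The average of $2(c+u)^\top w$ is $-2\nu r^2$, so $\bar\phi\le-\nu r^2$ by (13). The last bracket is at most $-|c|^2/4$ plus a constant multiple of $r^2+|\zeta|^2$. Fixing $\beta$ small, we obtain $\beta'>0$, independent of $\Lambda$, with

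$$\dot V_1^0+\dot V_2+\dot V_3\le\phi-\bar\phi-\beta'(|x|^2+|\zeta|^2). \tag{17}$$

*Step 3: removing the oscillation.* The function $\phi$ is continuous and homogeneous of degree two. Approximate it within $\beta'/4$ on the unit sphere by a polynomial $\phi_0$.

The monomials in $c$ and $p_k\pm\mathrm iq_k$ are eigenfunctions of differentiation along $\Omega x$. By rational independence, the eigenvalue vanishes only for the phase-invariant monomials. So there is a real polynomial $F_0$ with $\nabla F_0^\top\Omega x=\bar\phi_0-\phi_0$.

The function $F(x)=|x|^2F_0(x/|x|)$, with $F(0)=0$, is $C^1$. Since $\Omega x$ is tangent to spheres,

$$\nabla F^\top\Omega x+\phi-\bar\phi\le\tfrac{\beta'}2|x|^2.$$

Set $V_1=V_1^0+F/\Lambda$. By (17),

$$\dot V\le-\tfrac{\beta'}2(|x|^2+|\zeta|^2)+\Lambda^{-1}\nabla F^\top N^\top\zeta,\qquad|\nabla F(x)|=O(|x|).$$

For large $\Lambda$, the function $V_1$ satisfies (C1), and $\dot V<0$ whenever $(x,\eta)\ne0$. If $(x,\eta)=0$ and $\sigma\ne0$, then $\dot V=\partial_\tau V_3<0$. Homogeneity and compactness give (C4). ∎

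**Theorem 3.** *For every $R\ge1$ there exist:*

*(i) a loop with one output and three states such that $h_{\rm sep}(R)\ge\sqrt R/90$ and $0<h_{\rm quad}(R)\le5$;*

*(ii) a loop with at most $50R^2$ outputs such that $h_{\rm sep}(R)\ge10^{-12}R$ and $0<h_{\rm quad}(R)\le5$.*

*Proof.* Take $\nu=1/(5R)$. If $h\ge5$, then $h/R\ge12\nu$, so Lemma 5 gives $h_{\rm quad}(R)\le5$. Positivity follows from Theorem 1 once a certificate exists. It remains to verify (13) for a suitable $d$ and to apply Lemma 6 with $h=Rd$. We may assume $r>0$. Note that $\chi\le|w|^2$, and that $\chi=0$ unless $|c+u|\le3\kappa r$.

*(i)* Let $n=1$, $\varepsilon=0$, $d=\sqrt\nu/40$ and $\kappa=20d$. Write $(u,p-q)=\sqrt2\,r(\sin\theta,\cos\theta)$ with $\theta$ uniform. Then $w^2\le4r^2(\cos^2\theta+\nu^2)$.

Where $\chi>0$, the value $\sin\theta$ lies in an interval of length $3\sqrt2\kappa$. Since $\cos^2\theta\le|\cos\theta|$, this set contributes at most $3\sqrt2\kappa/\pi\le3\kappa/2$ to the mean of $\cos^2\theta$. Thus

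$$10d\bar\chi\le10d(6\kappa+4\nu^2)r^2=\big(\tfrac34\nu+\nu^{5/2}\big)r^2\le\nu r^2.$$

Finally, $Rd=\sqrt R/(40\sqrt5)\ge\sqrt R/90$.

*(ii)* Let $n$ be a power of two in $[25R^2,50R^2]$. Take $(\varepsilon,\kappa)=(1/400,1/6)$ and $d=10^{-12}$.

A sum of independent symmetric variables bounded by numbers $b_k$ has fourth moment at most $3(\sum b_k^2)^2$. Hence $\overline{\|Hq\|_4^4}\le3r^4/n$. Since $\bar w=0$,

$$\varepsilon\bar\psi\le\frac{2r^2}{5\sqrt n}-\frac{\overline{D(c+u)}}{1600}. \tag{18}$$

If $|c|>2r$, then $|c+u|>r/2$ for all phases, so $\bar\chi=0$. In that case (13) follows from $n^{-1/2}\le\nu$. Assume from now on that $|c|\le2r$.

We first bound $\bar\chi$. Because $|u|^2=r^2+2p^\top Hq$, the event $|c+u|\le r/2$ forces $|c^\top u|\ge r^2/4$ or $|p^\top Hq|\ge r^2/8$. The fourth-moment bound, applied to $c^\top u=\sum_k(c_kp_k+(H^\top c)_kq_k)$, gives

$$\overline{(c^\top u)^4}\le3\big(2|c|^2\max_ka_k^2\big)^2\le192\,r^4\|a\|_4^4.$$

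Given $p$, the signs of the $q_k$ are independent and symmetric. Therefore

$$\overline{(p^\top Hq)^2}\le\sum_ka_k^2\,\overline{(H^\top p)_k^2}\le r^4/n.$$

Markov's inequality now yields

$$\bar\chi\le\frac94r^2\Big(49152\,\frac{\|a\|_4^4}{r^4}+\frac{64}n\Big). \tag{19}$$

Next we bound $\overline{D(c+u)}$ from below, using the uniform convexity of $\ell_4$. Let $\alpha_\pm=\|c\pm u\|_4$, $m=(\alpha_+^2+\alpha_-^2)/2$ and $G=m-\|c\|_4^2$. Then $m\le|c|^2+|u|^2\le6r^2$, and the triangle inequality gives $G\ge(\alpha_+-\alpha_-)^2/4$. Hence

$$\|c\|_4^4+\|u\|_4^4\le\frac{\alpha_+^4+\alpha_-^4}2=m^2+\frac{(\alpha_+^2-\alpha_-^2)^2}4\le m^2+4mG.$$

As $m^2-\|c\|_4^4\le2mG$, this gives $\|u\|_4^4\le36r^2G$. The symmetry $u\mapsto-u$ gives $\overline{D(c+u)}=\bar G$. The symmetry $q\mapsto-q$ and convexity give $\overline{\|u\|_4^4}\ge\overline{\|p\|_4^4}=\frac38\|a\|_4^4$. Thus

$$\overline{D(c+u)}\ge\frac{\|a\|_4^4}{96r^2}. \tag{20}$$

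Combine (18)–(20). For $d=10^{-12}$, the total coefficient of $\|a\|_4^4/r^2$ in $10d\bar\chi+\varepsilon\bar\psi$ is negative. The other terms add up to at most $r^2/\sqrt n\le\nu r^2$. ∎

**Remark 2.** The gap also appears in the delay alone. For every $\nu\le1/5$ and $h\ge5$, the construction in (i) gives a third-order loop certified for the delay $\sqrt\nu/40$. At the same $h$, every quadratic certificate requires a delay below $12\nu$.

## V. A FIRST-ORDER EXAMPLE

Consider the plant $\dot x=-2x+\hat y$ with $y=x$, where $\hat y$ is the held measurement. Take $B_\omega=0$ and $C_o=0$. Then $f=\eta-x$ and $v=x-\eta$.

With $P=Y=1$ we have $2xPf+2\eta Yv=-2v^2$. Taking $X>0$ small shows that $\mathcal L(\mu,\nu)$ is feasible for every $\mu$ and every $\nu<2$. By Lemma 2(ii), a quadratic certificate exists for all $d<2$ and all $h\ge d$.

Now suppose that the LMIs of [1] hold. Evaluate the form at $(\tau,l)=(0,1)$ with $x=0$, $\eta=1$, $\sigma=-1/\delta$ and $\omega=0$. This gives $P_{3,1}<\delta(2+\delta)P_{2,1}$. By (4),

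$$e^{\delta h}<\delta(2+\delta)<1+\tfrac32\delta+\tfrac98\delta^2<e^{3\delta/2},$$

so $h<3/2$. Hence, for every $R\ge1$,

$$h_{\rm sep}(R)\ge h_{\rm quad}(R)\ge2R\ge\tfrac43R\,h_{\rm lmi}(R),$$

and $h_{\rm lmi}(R)>0$ by Theorem 1. For $T_s=T_{mad}=3/2$, the LMIs fail even without jamming, while Assumption 1 of [1] holds for every $\Delta$.

**Remark 3.** Setting $x=0$ in (5) shows that $\mathcal L(\mu)$ requires $\mu<1$ for this loop. So the constant $2/5$ in Theorem 1 cannot be raised above $1/2$. Theorem 1 also shows that no certificate exists for $d\ge5/2$. Yet the loop is exponentially stable for all $(h,d)$ by Halanay's inequality [15], because the undelayed coefficient 2 exceeds the delayed coefficient 1. Separability itself can therefore be infinitely conservative.

## VI. CONCLUSION

Within the separable framework of [1], the largest possible improvement over the published LMIs is of order $R=(\Delta+1)T_s/T_{mad}$. The largest improvement over all quadratic certificates is of order $\sqrt R$ for one output, and of order $R$ when the number of outputs may grow.

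These results compare classes of certificates and do not describe the exact stability region. The constants have not been optimized, notably the one in Theorem 3(ii). The order of the improvement over quadratic certificates for a fixed number $n\ge2$ of outputs remains open.

## REFERENCES

[1] R. Merco, F. Ferrante, and P. Pisu, "On DoS resiliency analysis of networked control systems: Trade-off between jamming actions and network delays," *IEEE Control Syst. Lett.*, 2019. arXiv:2210.13110.

[2] D. Carnevale, A. R. Teel, and D. Nešić, "A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[3] W. P. M. H. Heemels, A. R. Teel, N. van de Wouw, and D. Nešić, "Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance," *IEEE Trans. Autom. Control*, vol. 55, 2010.

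[4] M. Hertneck and F. Allgöwer, "A simple approach to increase the maximum allowable transmission interval," *IFAC-PapersOnLine*, 2021.

[5] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[6] L. Mirkin, "Some remarks on the use of time-varying delay to model sample-and-hold circuits," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[7] H. Fujioka, "Stability analysis of systems with aperiodic sample-and-hold devices," *Automatica*, vol. 45, 2009.

[8] M. Cantoni, C.-Y. Kao, and M. A. Fabbro, "Integral quadratic constraints for asynchronous sample-and-hold links," arXiv:1912.10323.

[9] T. Ando and M.-H. Shih, "Simultaneous contractibility," *SIAM J. Matrix Anal. Appl.*, vol. 19, 1998.

[10] V. D. Blondel, Y. Nesterov, and J. Theys, "On the accuracy of the ellipsoid norm approximation of the joint spectral radius," *Linear Algebra Appl.*, vol. 394, 2005.

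[11] M. Philippe, R. Essick, G. Dullerud, and R. Jungers, "Extremal storage functions and minimal realizations of discrete-time linear switching systems," arXiv:1609.05779.

[12] V. Balakrishnan and L. Vandenberghe, "Semidefinite programming duality and linear time-invariant systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[13] T. J. Meijer, V. S. Dolk, and W. P. M. H. Heemels, "Certificates of nonexistence for Lyapunov-based stability, stabilizability and detectability of LPV systems," arXiv:2305.15982.

[14] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[15] A. Halanay, *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press, 1966.
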